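# Coordinatewise Bisection Algorithm for Quasi M♮-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semistrictly quasi M♮-convex functions are the ordinal counterpart of M♮-convex functions. Their effective domains need not be M♮-convex, and the proximity theorem fails for them. Hence neither the domain reduction algorithm nor the scaling algorithms for M-convex functions carry over. We show that these functions can nevertheless be minimized in polynomial time. If such a function of $n$ integer variables has a minimizer and a feasible point is given, then $O(n^2\log^2(\Delta+2))$ comparisons of function values suffice, where $\Delta$ is the $\ell_\infty$-distance from that point to a nearest minimizer. For functions whose effective domain lies in a given box, we also show that the minimizer cut property on all boxes is by itself sufficient for polynomial time minimization from a feasible point.

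## 1 Introduction

M-convex and M♮-convex functions are basic objects of discrete convex analysis [4, 5]. Many algorithms for them only compare function values, and this has led to ordinal versions of their exchange axioms [2, 6]. The ordinal version of M♮-convexity is used in operations research [1]. With the sign reversed, it is known in economics as ordinal concavity, and it rationalizes exactly the path-independent choice rules [11]. This paper shows that functions with this property can be minimized in polynomial time.

Let $V$ be a set of $n\ge2$ elements with $0\notin V$, and put $V_0=V\cup\{0\}$. We write $\chi_v$ for the unit vector of $v\in V$ and set $\chi_0=\mathbf 0$. For $z\in\mathbf Z^V$, the sets $\mathrm{supp}^+(z)$ and $\mathrm{supp}^-(z)$ consist of the indices at which $z$ is positive and negative, respectively. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$. The function $f$ is *semistrictly quasi M♮-convex* [2, 7] if it satisfies

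(SSQM♮) $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)\cup\{0\}$ such that at least one of the following holds:

(i) $f(x-\chi_u+\chi_v)<f(x)$;

(ii) $f(y+\chi_u-\chi_v)<f(y)$;

(iii) $f(x-\chi_u+\chi_v)=f(x)$ and $f(y+\chi_u-\chi_v)=f(y)$.

The quasi M-convexity condition (SSQM$^{\ne}$) of [6] is obtained by forbidding $v=0$ and imposing the requirement only when $f(x)\ne f(y)$.

Let $F$ bound the time for one evaluation of $f$, and let $L$ bound the $\ell_\infty$-diameter of $\mathrm{dom}\,f$. Two methods give polynomial algorithms for M-convex functions.

- Shioura's domain reduction algorithm [8] takes $O(Fn^4\log^2L)$ time. It finds a central point of the domain and separates it from a minimizer by a coordinate hyperplane, called a *minimizer cut*. The central point exists because the domain is M-convex.
- Scaling algorithms rest on the proximity theorem of Moriguchi, Murota and Shioura [3]. Tamura [10] obtained $O(Fn^3\log(L/n))$ time with a separate scaling factor for each coordinate. His result extends to functions with (SSQM$^{\ne}$) whose minimizers form an M-convex set. Shioura [9] gave further scaling algorithms.

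A slack variable turns an M♮-convex function into an M-convex one, but this fails for the ordinal classes. Murota and Shioura [7] examined what survives under (SSQM♮). They proved a minimizer cut property, disproved proximity, and noted that the domain need not be M♮-convex. For a general bounded domain they gave a descent algorithm with $O(nL)$ iterations. Their polynomial bound $O(Fn^4\log^2L)$ requires the domain to be M♮-convex. As far as we know, no polynomial algorithm was available for the whole class.

We give an $O(Fn^2\log^2L)$-time algorithm for every function with (SSQM♮) and bounded domain, given one point of the domain. It removes the assumption on the domain in [7] and saves a factor $n^2$ where that assumption holds. The factor $n^2$ in our bound is optimal for deterministic algorithms. The algorithm also applies under (SSQM$^{\ne}$), with no assumption on the set of minimizers. Compared with [10], it has one less factor $n$ and one more logarithmic factor.

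As in [8, 10], we maintain a box that contains a minimizer, together with a feasible point in the box. We then try to move the point to the center of the box, whether or not the center is feasible. Whenever one coordinate fails to reach the center, the failure yields a minimizer cut that halves the box. The main technical point is that one pass over the other coordinates decides between success and failure.

Section 2 collects the properties that we need. Section 3 gives the algorithm and its analysis. Section 4 treats functions for which only the minimizer cut property is assumed.

## 2 Properties of a Quasi M♮-convex Function

A *box* is a set $[a,b]=\{x\in\mathbf Z^V\mid a\le x\le b\}$ with $a,b\in\mathbf Z^V$. The restriction $f_a^b$ equals $f$ on $[a,b]$ and $+\infty$ elsewhere. The box *spanned* by two points is the smallest box containing both. Throughout, $\sigma$ denotes a sign in $\{+1,-1\}$.

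We work with the following exchange condition.

(Q-EXC) $\forall x,y\in\mathrm{dom}\,f$ with $f(y)<f(x)$, $\forall\sigma$, $\forall u\in\mathrm{supp}^+(\sigma(y-x))$, $\exists v\in\mathrm{supp}^-(\sigma(y-x))\cup\{0\}$:
$$f(x+\sigma(\chi_u-\chi_v))<f(x)\quad\text{or}\quad f(y-\sigma(\chi_u-\chi_v))\le f(y).$$

**Proposition 2.1** *Each of* (SSQM♮) *and* (SSQM$^{\ne}$) *implies* (Q-EXC). *Condition* (Q-EXC) *is preserved by restriction to a box and by the reflection $x\mapsto-x$.*

*Proof.* For $\sigma=-1$, apply the assumed condition to $(x,y,u)$. For $\sigma=+1$, apply it to $(y,x,u)$. Each of (i), (ii), (iii) gives one of the two required inequalities.

Both exchanged points lie in the box spanned by $x$ and $y$, so restriction preserves (Q-EXC). Reflection only changes the sign $\sigma$. ∎

For $u\in V$, we call $x\in\mathrm{dom}\,f$ *$(u,\sigma)$-stable for $f$* if
$$f(x+\sigma(\chi_u-\chi_v))\ge f(x)\qquad(\forall v\in V_0).$$
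The minimizer cut property on all boxes is the following condition.

(CUT) For every box $[a,b]$, every $u\in V$ and every $\sigma$: if $x$ is $(u,\sigma)$-stable for $f_a^b$, then some $x_*\in\arg\min f_a^b$ satisfies $\sigma x_*(u)\le\sigma x(u)$.

This condition is also preserved by restriction and reflection. For (SSQM♮), the next theorem is contained in [7, Theorem 3.1]. We repeat the argument, which goes back to [8], under the weaker hypothesis.

**Theorem 2.2** (Q-EXC) *implies* (CUT).

*Proof.* Let $x$ be $(u,\sigma)$-stable for $g=f_a^b$. Choose $y\in\arg\min g$ with $\sigma y(u)$ minimum, and suppose $\sigma y(u)>\sigma x(u)$. Then $x$ is not a minimizer, so $g(y)<g(x)$.

Apply (Q-EXC) to $g$. Stability excludes the first alternative. The second gives a minimizer $y-\sigma(\chi_u-\chi_v)$ with $v\ne u$, contrary to the choice of $y$. ∎

As in [7, 8], stable points are obtained by choosing a best exchange partner.

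**Lemma 2.3** *Let $f$ be any function, $x\in\mathrm{dom}\,f$ and $u\in V_0$. If the minimum of $f(x+\sigma(\chi_u-\chi_s))$ over $s\in V_0$ is attained at $w\in V$, then $x'=x+\sigma(\chi_u-\chi_w)$ is $(w,\sigma)$-stable for $f$.*

*Proof.* The choice $s=u$ shows $f(x')\le f(x)<+\infty$. For every $v\in V_0$ we have $x'+\sigma(\chi_w-\chi_v)=x+\sigma(\chi_u-\chi_v)$, and the value at this point is at least $f(x')$. ∎

The next two lemmas describe $f$ on a coordinate line and on a quadrant.

**Lemma 2.4** *Let $f$ satisfy* (CUT), *and let $x\in\mathrm{dom}\,f$ and $d=\sigma\chi_u$ with $u\in V$. If $f(x+d)\ge f(x)$, then $f(x+td)\ge f(x)$ for all integers $t\ge1$.*

*Proof.* The point $x$ is $(u,\sigma)$-stable for the restriction of $f$ to the segment from $x$ to $x+td$. By (CUT), it minimizes this restriction. ∎

**Lemma 2.5** *Let $f$ satisfy* (CUT) *and have a bounded domain. Let $q\in\mathrm{dom}\,f$, and let $d_1=\sigma\chi_u$ and $d_2=-\sigma\chi_v$ for distinct $u,v\in V$. Put*
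$$h(k,l)=f(q+kd_1+ld_2)\qquad(k,l\in\mathbf Z,\ k,l\ge0).$$
*If $h(1,1)\ge h(0,0)$, then $h$ has a minimizer with $k=0$ or $l=0$.*

*Proof.* Suppose that it has none. Since the domain is bounded, we may truncate the quadrant to a box and apply (CUT) there. This gives two statements.

(a) If $h(k,0)$ is finite, then $\min\{h(k,1),h(k+1,1)\}<h(k,0)$.

(b) If $h(0,l)$ is finite, then $\min\{h(1,l),h(1,l+1)\}<h(0,l)$.

Indeed, if (a) failed, then $q+kd_1$ would be $(v,-\sigma)$-stable in that box, and some minimizer would have $l=0$. The argument for (b) is symmetric.

Apply (a) and (b) at $(0,0)$. Since $h(1,1)\ge h(0,0)$, we get
$$\max\{h(1,0),h(0,1)\}<h(0,0)\le h(1,1).$$
Now apply (a) at $(1,0)$ and (b) at $(0,1)$. This gives
$$h(2,1)<h(1,0),\qquad h(1,2)<h(0,1).$$
If $h(1,0)\le h(0,1)$, then $h(2,1)<h(0,1)<h(1,1)$. This contradicts Lemma 2.4 at $q+d_2$ in the direction $d_1$. Otherwise $h(1,2)<h(1,0)<h(1,1)$, which contradicts Lemma 2.4 at $q+d_1$ in the direction $d_2$. ∎

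**Example 2.6** The following functions satisfy (SSQM♮). They show why the earlier methods do not apply.

(a) Let the domain be the union of the segments $\{t\chi_v\mid 0\le t\le L\}$ for $v\in V$, and let $f(x)=\sum_vx(v)$ there. Alternative (i) always holds with $v=0$. No feasible point has two positive coordinates, so the central point required in [7, 8] does not exist.

(b) This is a variant of [7, Example 2.18]. Write $x=(s,t)$ with $s\in\mathbf Z$ and $t\in\mathbf Z^{n-1}$. Fix a positive integer vector $T$ and a positive integer $S$. Let $f(s,t)=-s$ on
$$\Big\{\Big(-\sum_it_i,\ t\Big)\ \Big|\ \mathbf 0\le t\le T\Big\}\ \cup\ \{(s,\mathbf 0)\mid 0\le s\le S\}.$$
On each of the two sets, $f$ is a linear function on an M♮-convex set. For a pair with one point in each set, the required exchange raises $s$ and lowers a positive $t_i$ at the point with $t\ne\mathbf 0$.

If $\alpha>\max_iT_i$, no step of length $\alpha$ is feasible from the point with $t=T$. Yet the minimizer is at distance greater than $S$ from that point. The long segment can be entered only after every $t_i$ has been brought exactly to zero.

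## 3 Proposed Algorithm

In this section $f$ satisfies (Q-EXC). Until Corollary 3.6, we assume that a point $x^0$ and a box with $x^0\in\mathrm{dom}\,f\subseteq[a^0,b^0]$ are given. We fix $L\ge2$ with $L\ge\max_v(b^0(v)-a^0(v))$.

We begin with three subroutines. In each of them, $g$ is a restriction of $f$ to a box and $p\in\mathrm{dom}\,g$.

**function** LINE$(g,p,d)$
ℓ1: let $h(t)=g(p+td)$ for $t\ge0$, and $h(t)=+\infty$ for $t<0$; $\ t:=0$;
ℓ2: **for** $\alpha=2^{\lfloor\log_2L\rfloor},\dots,4,2,1$ **do**
ℓ3: replace $t$ by a minimizer of $h$ on $\{t-\alpha,\,t,\,t+\alpha\}$;
ℓ4: **return** $p+td$.

**function** PLANE$(g,p,u,v,\sigma)$
ℓ1: $q:=$ LINE$(g,p,\sigma(\chi_u-\chi_v))$;
ℓ2: $q_1:=$ LINE$(g,q,\sigma\chi_u)$, $\ q_2:=$ LINE$(g,q,-\sigma\chi_v)$;
ℓ3: **return** a minimizer of $g$ on $\{q_1,q_2\}$.

**function** SWEEP$(g,p,u,\sigma)$
ℓ1: list $V\setminus\{u\}$ as $v_1,\dots,v_{n-1}$; $\ p_0:=p$;
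ℓ2: **for** $i:=1$ **to** $n-1$ **do** $p_i:=$ PLANE$(g,p_{i-1},u,v_i,\sigma)$;
ℓ3: **return** $p_{n-1}$.

**Lemma 3.1** *Assume only that $g$ satisfies* (CUT). *Then* PLANE *uses $O(\log L)$ evaluations and returns a point $p'=p+\sigma(k\chi_u-l\chi_v)$ with $k,l\ge0$ and $g(p')\le g(p)$. Moreover,*
$$g(p'+d)\ge g(p')\qquad\text{for } d\in\{\sigma\chi_u,\ -\sigma\chi_v,\ \sigma(\chi_u-\chi_v)\}.\tag{1}$$

*Proof.* In LINE, the value $h(t)$ never increases. We claim that $h(t\pm2\alpha)\ge h(t)$ before the step with length $\alpha$, and that $h(t\pm\alpha)\ge h(t)$ after it.

The first inequality holds initially because $2\alpha>L$. If $t$ stays unchanged in a step, the second inequality is immediate. If $t$ moves to $t+\alpha$, then $h(t+\alpha)\le h(t)\le h(t+2\alpha)$, which is the second inequality at the new point. A move to $t-\alpha$ is symmetric. Since $\alpha$ is then halved, the claim follows by induction.

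Thus LINE ends with $h(t\pm1)\ge h(t)$. When $d$ is a signed unit vector, Lemma 2.4, applied forward and also backward if $t\ge1$, shows that the output minimizes $g$ on the ray $\{p+td\mid t\ge0\}$.

After line ℓ1 of PLANE, the point $q$ satisfies the hypothesis of Lemma 2.5. The points $q_1$ and $q_2$ minimize $g$ on the two boundary rays of the quadrant at $q$. Hence $p'$ minimizes $g$ on that whole quadrant. The three points in (1) belong to the quadrant, so (1) holds. The other assertions are clear from the construction. ∎

Each call of PLANE in SWEEP handles one exchange partner of $u$. The next lemma shows that no partner has to be handled twice.

**Lemma 3.2** *If $g$ satisfies* (Q-EXC), *then* SWEEP$(g,p,u,\sigma)$ *uses $O(n\log L)$ evaluations and returns a point that is $(u,\sigma)$-stable for $g$.*

*Proof.* By Theorem 2.2, Lemma 3.1 applies and gives the number of evaluations. By reflection we may assume $\sigma=+1$. Let $z=p_{n-1}$. Inequality (1) for the last call gives
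$$g(z+\chi_u)\ge g(z).\tag{2}$$

Suppose that $y=z+\chi_u-\chi_v$ satisfies $g(y)<g(z)$ for some $v=v_i$. We compare $y$ with the earlier point $p_i$. The calls after the $i$th increase no coordinate other than $u$, and they do not increase $g$. Therefore
$$g(y)<g(p_i),\qquad \mathrm{supp}^+(y-p_i)=\{u\},\qquad v\in\mathrm{supp}^-(y-p_i).$$
Apply (Q-EXC) to $p_i$ and $y$, with sign $-1$ and index $v$. It gives $s\in\{u,0\}$ such that
$$g(p_i-\chi_v+\chi_s)<g(p_i)\quad\text{or}\quad g(y+\chi_v-\chi_s)\le g(y).$$
The first inequality contradicts (1) at $p_i$. In the second, $y+\chi_v-\chi_s$ is either $z$ or $z+\chi_u$. By (2), both have value at least $g(z)>g(y)$, again a contradiction.

Hence no such $y$ exists. Together with (2), this proves stability. ∎

We now describe the main algorithm. It maintains vectors $x,a,b$ with the following properties:

(c1) $x\in\mathrm{dom}\,f\cap[a,b]$,

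(c2) $[a,b]$ contains a minimizer of $f$.

Let $c$ be the center of $[a,b]$, rounded down. Suppose, for example, that $x(u)<c(u)$. We call SWEEP in the box spanned by $x$ and $c$, so every coordinate moves only toward its central value. If $x(u)$ reaches $c(u)$, one more coordinate is centered.

If it does not, we choose the best partner $w$ for increasing $x(u)$ in the larger box $[a,b]$. By Lemma 3.2, a coordinate that is still above its central value gives no improvement. So the resulting upper bound on coordinate $w$ is at most $c(w)$, and the box is halved.

**algorithm** COORDINATEWISE_BISECTION$(f,x^0,a^0,b^0)$
input: $f$ with (Q-EXC), $\ x^0\in\mathrm{dom}\,f\subseteq[a^0,b^0]$;
output: a minimizer of $f$;

ℓ01: $x:=x^0$, $\ a:=a^0$, $\ b:=b^0$;
ℓ02: **while** $a\ne b$ **do** {
ℓ03:  $c:=\lfloor(a+b)/2\rfloor$;
ℓ04:  **if** $x\ne c$ **then** {
ℓ05:   take $u\in V$ with $x(u)\ne c(u)$, $\ \sigma:=\mathrm{sign}(c(u)-x(u))$;
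ℓ06:   let $g$ be the restriction of $f$ to the box spanned by $x$ and $c$;
ℓ07:   $x:=$ SWEEP$(g,x,u,\sigma)$;
ℓ08:   **if** $x(u)\ne c(u)$ **then** SHRINK$(u,\sigma)$ }
ℓ09:  **else** {
ℓ10:   take $u\in V$ with $a(u)<b(u)$;
ℓ11:   **if** $f_a^b(x+\chi_u)\ge f(x)$ **then** SHRINK$(u,+1)$ **else** SHRINK$(0,-1)$ }
ℓ12: };
ℓ13: **return** $x$.

**function** SHRINK$(u,\sigma)$
ℓ1: find $w\in V$ minimizing $f_a^b(x+\sigma(\chi_u-\chi_w))$, taking $w=u$ if possible;
ℓ2: $x:=x+\sigma(\chi_u-\chi_w)$;
ℓ3: **if** $\sigma=+1$ **then** $b(w):=x(w)$ **else** $a(w):=x(w)$.

Write $N(v)=b(v)-a(v)+1$ for the number of values available to coordinate $v$.

**Lemma 3.3** *The algorithm preserves* (c1) *and* (c2). *In each call of* SHRINK, *the chosen index has $N(w)\ge2$, and $N(w)$ is replaced by a number not exceeding $\lceil N(w)/2\rceil$.*

*Proof.* Both conditions hold initially, and SWEEP preserves them. Consider a call SHRINK$(u,\sigma)$. Let $x$ and $x'$ be the current point before and after its line ℓ2.

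CLAIM A: The minimum of $f_a^b(x+\sigma(\chi_u-\chi_s))$ over $s\in V_0$ is attained in $V$.

[Proof of Claim A] Suppose that the call comes from line ℓ08. Since $x(u)$ has not reached $c(u)$, the point $x+\sigma\chi_u$ lies in the box defining $g$. By Lemma 3.2 its value is at least $f(x)$, so $s=u$ is at least as good as $s=0$. For the first call in line ℓ11, the same follows from the test there. For the second call in line ℓ11, the choice $s=0$ gives $f(x)$, and the test has found an index in $V$ with a smaller value.

By Claim A and Lemma 2.3, $x'$ is $(w,\sigma)$-stable for $f_a^b$. By (CUT), the new box contains a minimizer of $f_a^b$, which is a minimizer of $f$ by (c2). The new box also contains $x'$. Thus (c1) and (c2) are preserved.

CLAIM B: Before the call, $a(w)<b(w)$. Moreover, $x'(w)\le c(w)$ if $\sigma=+1$, and $x'(w)\ge c(w)+1$ if $\sigma=-1$.

[Proof of Claim B] If $w=u$, then $a(w)<b(w)$ by the choice in line ℓ05 or ℓ10. If $w\ne u$, then $x(w)$ and $x'(w)$ are two different values in $[a(w),b(w)]$.

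Suppose that the call comes from line ℓ11, so that $x=c$. Then $x'(w)\in\{c(w),c(w)-1\}$ for the first call, and $x'(w)=c(w)+1$ for the second.

Suppose that the call comes from line ℓ08. We show $\sigma x'(w)<\sigma c(w)$, which implies the claim. If $w=u$, this holds because $x(u)$ has not reached $c(u)$. If $w\ne u$, the tie-breaking rule gives $f(x')<f(x)$. Since $x$ is $(u,\sigma)$-stable for $g$, the point $x'$ lies outside the box defining $g$. But $x+\sigma\chi_u$ lies in this box. So $x'$ leaves the box through coordinate $w$, in the direction $-\sigma$. As $c$ belongs to the box, $\sigma x'(w)<\sigma c(w)$ follows.

By Claim B, the new interval for coordinate $w$ is contained in $[a(w),c(w)]$ or in $[c(w)+1,b(w)]$. Each of these has at most $\lceil N(w)/2\rceil$ elements. ∎

**Lemma 3.4** *The while loop has $O(n\log L)$ iterations.*

*Proof.* By Lemma 3.3, SHRINK is called at most $K=n\lceil\log_2(L+1)\rceil$ times. Let $\psi$ be the number of indices $v$ with $x(v)\ne\lfloor(a(v)+b(v))/2\rfloor$.

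SWEEP cannot move a centered coordinate, so it does not increase $\psi$. An iteration without SHRINK centers coordinate $u$ and therefore decreases $\psi$. A call of SHRINK changes $x$, $a$ and $b$ only in coordinates $u$ and $w$, so it increases $\psi$ by at most two.

Initially $\psi\le n$. Hence there are at most $n+2K$ iterations without SHRINK, and at most $n+3K$ in total. ∎

**Theorem 3.5** *Let $f$ satisfy* (SSQM♮), (SSQM$^{\ne}$), *or more generally* (Q-EXC). *Suppose that $x^0$ and a box with $x^0\in\mathrm{dom}\,f\subseteq[a^0,b^0]$ are given, where the sides of the box have length at most $L\ge2$. Then* COORDINATEWISE_BISECTION *finds a minimizer of $f$ in $O(Fn^2\log^2L)$ time. It uses function values only in $O(n^2\log^2L)$ comparisons.*

*Proof.* At termination $a=b$, so $x$ is a minimizer by (c1) and (c2). An iteration uses $O(n\log L)$ evaluations and comparisons by Lemma 3.2, and Lemma 3.4 bounds the number of iterations.

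Each evaluated point differs from the point currently held in at most two coordinates. The remaining work is therefore $O(1)$ arithmetic operations per evaluation and $O(n)$ per iteration. ∎

Neither the initial box nor the boundedness of the domain is needed.

**Corollary 3.6** *Let $f$ satisfy* (Q-EXC) *and have a minimizer, and let $x^0\in\mathrm{dom}\,f$ be given. A minimizer can be found with $O(n^2\log^2(\Delta+2))$ comparisons and in $O(Fn^2\log^2(\Delta+2))$ time. Here $\Delta=\min\{\|x_*-x^0\|_\infty\mid x_*\in\arg\min f\}$ need not be known.*

*Proof.* We first check that a point $x$ which is $(u,\sigma)$-stable for all $u$ and $\sigma$ is a global minimizer (cf. [7, Theorem 2.3]). Take any box containing $x$. By (CUT), its $2n$ bounds can be moved to $x$ one after another without changing the minimum value on the box. So $x$ minimizes $f$ on every such box. This optimality test takes $O(n^2)$ comparisons.

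For $k=0,1,2,\dots$, apply Theorem 3.5 to the restriction of $f$ to the box of radius $R_k=2^{2^k}$ around $x^0$. Stop when the output passes the test for $f$. This happens no later than the first $k$ with $R_k\ge\Delta$, and then $R_k\le\max\{2,\Delta^2\}$. The costs $O(n^2\log^2R_k)$ form a geometric series. ∎

**Remark 3.7** The factor $n^2$ cannot be improved for deterministic algorithms. Split $V$ into parts $U$ and $W$ of nearly equal size, and let $x^0=\mathbf 0$. Consider the function with domain $\{\mathbf 0\}$. For each $(u,w)\in U\times W$, consider also the function obtained from it by adding the point $\chi_u-\chi_w$ with a smaller value. All these functions are M-convex. On the first one, a correct algorithm must evaluate all $\lfloor n^2/4\rfloor$ points $\chi_u-\chi_w$.

Also, the functions $\|x-y\|_1$ on $\{0,\dots,L\}^V$, with $y$ ranging over this box, require $n\log_3(L+1)$ three-way comparisons. We do not know whether the second logarithmic factor in Theorem 3.5 is necessary.

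## 4 Extension to Functions with the Minimizer Cut Property

The algorithms in [7, 8, 10] combine minimizer cuts with convexity of the domain or with proximity. This section shows that (CUT) alone is enough. For functions without ties, Section 3 already covers this case.

**Proposition 4.1** *If $f$ takes distinct values at distinct points of $\mathrm{dom}\,f$, then* (CUT) *is equivalent to* (SSQM♮).

*Proof.* One direction follows from Proposition 2.1 and Theorem 2.2. Conversely, assume (CUT), and suppose that (SSQM♮) fails for $x$, $y$ and $u\in\mathrm{supp}^+(x-y)$.

Let $g$ be the restriction of $f$ to the box spanned by $x$ and $y$. For $v\ne u$, each of the points $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ lies in this box exactly when $v\in\mathrm{supp}^-(x-y)\cup\{0\}$. Hence $x$ is $(u,-1)$-stable and $y$ is $(u,+1)$-stable for $g$. The unique minimizer $x_*$ of $g$ then satisfies $x(u)\le x_*(u)\le y(u)$, a contradiction. ∎

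With ties, (CUT) is strictly weaker than (Q-EXC). For example, let $\mathrm{dom}\,f=\{(0,0),(0,1),(2,1)\}$, with values $1,0,0$. Every box containing $(0,0)$ and $(2,1)$ contains $(0,1)$, and (CUT) follows. However, (Q-EXC) fails for these two points and the first coordinate.

The proof of Lemma 3.2 is therefore not available under (CUT). We recover its conclusion by minimizing exactly on each quadrant.

**Theorem 4.2** *Let $f$ satisfy* (CUT). *Suppose that $x^0$ and a box with $x^0\in\mathrm{dom}\,f\subseteq[a^0,b^0]$ are given, where the sides of the box have length at most $L\ge2$. Then a minimizer of $f$ can be found with $O(n^2\log^3L)$ comparisons and in $O(Fn^2\log^3L)$ time.*

*Proof.* Lemmas 3.3 and 3.4 use only (CUT) and the fact that SWEEP returns a $(u,\sigma)$-stable point for $g$. If $n=2$, SWEEP consists of one call of PLANE, and stability follows from (1). So a function of two variables with (CUT) can be minimized with $O(\log^2L)$ comparisons.

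For general $n$, modify SWEEP so that $p_i$ is a minimizer of $g$ on
$$\{p_{i-1}+\sigma(k\chi_u-l\chi_{v_i})\mid k,l\ge0\}.$$
Here and below, $k,l,m$ are integers and all sets are intersected with the box defining $g$. The restriction to this set is a function of two variables with (CUT), and $p_{i-1}$ is a feasible starting point. Thus the modified SWEEP takes $O(n\log^2L)$ comparisons.

It remains to prove stability. By reflection, assume $\sigma=+1$.

CLAIM: For $1\le i\le j\le n-1$ and $s\in\{0,u\}$, we have $g(p_j-\chi_{v_i}+\chi_s)\ge g(p_j)$.

[Proof of Claim] Fix $i$ and use induction on $j$. The case $j=i$ follows from the choice of $p_i$. For $j>i$, consider the box
$$B=\{p_{j-1}+k\chi_u-l\chi_{v_j}-m\chi_{v_i}\mid k,l,m\ge0\}.$$
In $B$, only coordinate $u$ can exceed its value at $p_{j-1}$. So the induction hypothesis says that $p_{j-1}$ is $(v_i,-1)$-stable for the restriction of $g$ to $B$. By (CUT), this restriction has a minimizer with $m=0$. Hence $p_j$ minimizes $g$ on all of $B$. Each point $p_j-\chi_{v_i}+\chi_s$ either belongs to $B$ or lies outside $\mathrm{dom}\,g$, and the claim follows.

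Let $z=p_{n-1}$. The claim with $j=n-1$ and $s=u$ gives $g(z+\chi_u-\chi_v)\ge g(z)$ for every $v\in V\setminus\{u\}$. The last minimization gives $g(z+\chi_u)\ge g(z)$. Therefore $z$ is $(u,+1)$-stable for $g$.

Lemmas 3.3 and 3.4 now apply to the modified algorithm. It has $O(n\log L)$ iterations, each with $O(n\log^2L)$ comparisons. ∎
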